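# Least singular and nearly optimally conditioned primal-dual symmetric antiderivatives of finite cyclically monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauschke, Lucet and Wang answered a question of Rockafellar by assigning to every finite cyclically monotone operator $A$ on a Hilbert space an antiderivative $\mathfrak m_A$ such that $\mathfrak m_{A^{-1}}=\mathfrak m_A^*$. Their antiderivatives can have kinks and flat pieces that the data do not require.

We construct explicit methods with the same symmetry and the smallest possible singular set. The function $\mathfrak m_A$ is real-analytic with invertible Hessian, except at those points of its subdifferential graph at which *every* antiderivative of $A$ has a kink or a flat piece. Its condition number exceeds the least possible one by at most a prescribed $\varepsilon>0$. The choice $\varepsilon=0$ is also possible, with a necessarily weaker regularity statement. If $A$ has at least two points, an $L$-smooth antiderivative, and a $\mu$-strongly convex antiderivative, then $\mathfrak m_A$ is both $2L$-smooth and $\mu/2$-strongly convex. The factor $2$ is sharp in dimension at least two. The results extend to compact graphs in finite-dimensional spaces, except that analyticity is then not claimed at the data points.

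**2020 Mathematics Subject Classification:** Primary 47H05; Secondary 26B25, 41A29, 52A41, 90C25.

**Keywords:** Antiderivative, condition number, convex interpolation, cyclically monotone operator, Fenchel conjugate, proximal average, real-analytic function, Rockafellar function.

## 1 Introduction

Throughout, $X\neq\{0\}$ is a real Hilbert space, $q:=\frac12\|\cdot\|^2$, and $\Gamma$ is the set of proper lower semicontinuous convex functions on $X$. An operator $A\colon X\rightrightarrows X$ is *cyclically monotone* if

$$\sum_{i=1}^n\langle a_{i+1}-a_i,a_i^*\rangle\le0\tag{1}$$

for every *cycle*, that is, for all points $(a_1,a_1^*),\dots,(a_n,a_n^*)$ of its graph $\operatorname{gra}A$, with indices read modulo $n$. By Rockafellar's theorem [17], this holds exactly when $A$ has an *antiderivative*, meaning a function $f\in\Gamma$ with $\operatorname{gra}A\subseteq\operatorname{gra}\partial f$. Following [5], an *intrinsic method* assigns an antiderivative $m_A$ to each operator $A$ of a given class. It is *primal-dual symmetric* if $m_{A^{-1}}=m_A^*$ for every $A$.

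In 2005, Rockafellar asked for such a symmetric method for finite graphs. The main result of Bauschke, Lucet and Wang [5, Theorem 4.13] states that, for every intrinsic method $m$,

$$A\mapsto\mathcal P(m_A,m_{A^{-1}}^*)\tag{2}$$

is primal-dual symmetric, where $\mathcal P$ is the proximal midpoint average. This settles the question of symmetry but not that of regularity; see [5, Remark 4.18]. On the real line, the two concrete methods of [5] return a differentiable and strictly convex function only if the data lie on a line of slope one (Example 5.8). Some singularities are of course forced by the data. We therefore ask:

*Is there a primal-dual symmetric method whose antiderivatives are singular only where the data force them to be, and whose curvature varies as little as the data permit?*

Earlier work has mostly treated symmetry and regular interpolation separately. The kernel average [6] carries the proximal average beyond Hilbert space, and Bartz and Reich [3] study extremal antiderivatives. Goebel's smoothing [13] commutes with conjugation but does not retain the data.

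Among results on interpolation, the closest are the conditions of Taylor, Hendrickx and Glineur [18] for *given* curvature bounds. Also close are the convex Whitney theorems of class $C^1$ and $C^{1,1}$ in [1, 2, 8] and the Moreau smoothing of cyclically monotone data in [9]. For jets with prescribed values, Drake [10] combines a smoothness bound with a strong convexity bound at the cost of constant factors. Ghomi [12] obtains smooth convex extensions under strict convexity hypotheses. To our knowledge, it has not been shown, even without symmetry, that arbitrary finite data have an antiderivative whose only singularities are the forced ones.

We answer the question affirmatively in every Hilbert space. The construction is given by explicit integrals; we make no claim about its computational cost. It borrows two ideas. Averaging many solutions to gain strictness, and then smoothing, comes from weak KAM theory [11]; similar averaging is used for optimal Lipschitz maps in [14]. Our smoothing radius is modelled on the regularized distances of [7].

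Section 2 determines the set shared by the subdifferential graphs of all antiderivatives, and shows that a quadratic piece can be inserted anywhere else (Lemma 2.7 and Theorem 2.8). Section 3 proves that the optimal curvature bounds are unique and lie within a factor $2$ of the best one-sided bounds (Theorem 3.4). Section 4 provides an analytic smoothing that does not increase the Lipschitz constant of a gradient beyond one (Theorem 4.1). In Section 5 we refine the symmetrization (2) (Theorem 5.1), prove the main result (Theorem 5.3), and examine its limits.

Undefined notation is as in [4]. We write $B(x,r)$ for an open ball and $S^+:=\{x+x^*\mid(x,x^*)\in S\}$ for $S\subseteq X\times X$. The map $(x,x^*)\mapsto x+x^*$ is injective on every monotone set. A function $f\in\Gamma$ is *$\mu$-strongly convex* if $f-\mu q$ is convex, and *$L$-smooth* if it is finite and $Lq-f$ is convex; here $\mu,L>0$. "Analytic" means real-analytic.

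## 2 Regular points and the common graph

Let $\mathcal U$ be the set of Fréchet differentiable functions $u\colon X\to\mathbb R$ with nonexpansive gradient. Equivalently, $u$ is continuous and both $q+u$ and $q-u$ are convex. The *potential* of $f\in\Gamma$ is

$$u_f:=2(f+q)^*-q=q-2(f\,\square\,q).\tag{3}$$

**Fact 2.1** (See [16] and [4, Chapters 12, 14 and 18].) *The map $f\mapsto u_f$ is a bijection from $\Gamma$ onto $\mathcal U$, and the following hold.*

(i) $u_{f^*}=-u_f$.

(ii) $x^*\in\partial f(x)\iff\nabla u_f(x+x^*)=x-x^*$.

(iii) *For $\beta\ge1$, the function $f$ is $\beta$-smooth and $1/\beta$-strongly convex if and only if $\nabla u_f$ is $\frac{\beta-1}{\beta+1}$-Lipschitz.*

By the definition of $\mathcal P$, the function in (2) has the potential

$$\tfrac12\big(u_{m_A}-u_{m_{A^{-1}}}\big).\tag{4}$$

Items (i) and (ii) thus show that (2) is a primal-dual symmetric intrinsic method on any class of operators closed under inversion.

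**Fact 2.2** (See [5, Definition 3.3 and Theorem 3.5], and [15] for finite graphs.) *Let $A$ be cyclically monotone and let $a\in\operatorname{dom}A$. The Rockafellar function $R_{A,a}$ is the smallest antiderivative of $A$ that vanishes at $a$. It is a supremum of affine functions with slopes in $\operatorname{ran}A$.*

**Definition 2.3** A point $(x,x^*)\in\operatorname{gra}\partial f$ is *regular* if $f$ is analytic near $x$ and $\nabla^2f(x)$ is invertible. The remaining points of $\operatorname{gra}\partial f$ form the *singular set* $\operatorname{sing}f$.

**Proposition 2.4** *A point $(x,x^*)\in\operatorname{gra}\partial f$ is regular if and only if $u_f$ is analytic near $z:=x+x^*$ and $\|\nabla^2u_f(z)\|<1$.*

*Proof.* We apply the analytic inverse function theorem twice. At a regular point, $\operatorname{Prox}f=\frac12(\mathrm{Id}+\nabla u_f)$ is the local inverse of $\mathrm{Id}+\nabla f$. Hence $u_f$ is analytic near $z$, and $\nabla^2u_f(z)=2(\mathrm{Id}+\nabla^2f(x))^{-1}-\mathrm{Id}$ has norm less than one.

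Conversely, set $H:=\nabla^2u_f(z)$. Then $\operatorname{Prox}f$ has an analytic local inverse $Q$ near $x$. The map $Q-\mathrm{Id}$ is a continuous selection of $\partial f$, so it equals $\nabla f$. Its derivative at $x$ is the invertible operator $(\mathrm{Id}-H)(\mathrm{Id}+H)^{-1}$. ∎

**Definition 2.5** The *common graph* of a cyclically monotone operator $A$ is

$$Z_A:=\bigcap\{\operatorname{gra}\partial f\mid f\text{ is an antiderivative of }A\}.$$

The *forced singular set* $\Sigma_A$ is the union of all nondegenerate segments $\{x\}\times[x^*,y^*]$ and $[x,y]\times\{x^*\}$ contained in $Z_A$.

These segments are kinks and flat pieces shared by all antiderivatives. None of them passes through a regular point, so

$$\Sigma_A\subseteq\operatorname{sing}f\quad\text{for every antiderivative }f\text{ of }A.\tag{5}$$

Unless stated otherwise, methods are defined on the following class, which contains all nonempty finite cyclically monotone operators:

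> $\mathcal A$ is the set of cyclically monotone operators whose graph is nonempty, compact, and contained in a finite-dimensional subspace of $X\times X$.

For the rest of this section, fix $A\in\mathcal A$ and set

$$W:=\operatorname{span}(\operatorname{dom}A\cup\operatorname{ran}A),\qquad\Lambda:=1+\max_{(a,a^*)\in\operatorname{gra}A}(\|a\|+\|a^*\|).$$

We define a probability measure $\nu$ with support $\operatorname{dom}A$. If the graph is finite, $\nu$ is the first marginal of the uniform measure on it. Otherwise, $\nu$ is the image of the standard Gaussian measure on $W$ under the nearest-point map onto $\operatorname{dom}A$. This map is single-valued almost everywhere. It sends $B(a,r)\cap W$ into $B(a,2r)$ for $a\in\operatorname{dom}A$, so the support is as claimed. The average

$$\varphi:=\int R_{A,c}\,d\nu(c)$$

is a Lipschitz antiderivative of $A$; for finite graphs it is the one in [5, Example 4.5]. For any antiderivative $f$, write $D_f(a,b^*):=f(a)+f^*(b^*)-\langle a,b^*\rangle\ge0$.

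**Lemma 2.6** *If $a\in\operatorname{dom}A$, $b^*\in\operatorname{ran}A$ and $D_\varphi(a,b^*)=0$, then $(a,b^*)\in Z_A$.*

*Proof.* Choose $b\in A^{-1}b^*$. Every antiderivative $f$ satisfies $D_f(a,b^*)=f(a)-f(b)-\langle a-b,b^*\rangle$. By Fact 2.2, this quantity is largest for $f=R_{A,a}$. The same fact gives

$$R_{A,c}\le R_{A,c'}-R_{A,c'}(c)\le R_{A,c'}+\Lambda\|c-c'\|.$$

Hence $c\mapsto D_{R_{A,c}}(a,b^*)$ is continuous. It is nonnegative and its $\nu$-integral is $D_\varphi(a,b^*)=0$, so it vanishes at $c=a$. Thus $D_f(a,b^*)=0$ for every antiderivative $f$. ∎

We now set

$$g(x):=\max_{(b,b^*)\in\operatorname{gra}A}\big(\varphi(b)+\langle x-b,b^*\rangle\big),\qquad h(x^*):=\max_{b\in\operatorname{dom}A}\big(\langle b,x^*\rangle-\varphi(b)\big).\tag{6}$$

The function $g$ is an antiderivative of $A$ that agrees with $\varphi$ on $\operatorname{dom}A$.

A *jet* is a triple $p=(x,x^*,r)\in X\times X\times\mathbb R$. Its *margin* $\delta(p)$ is the largest $\delta\in[0,1]$ such that

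$$r-\varphi(b)-\langle x-b,b^*\rangle\ge\delta\quad\text{and}\quad\varphi(b)-r-\langle b-x,x^*\rangle\ge\delta\tag{7}$$

for all $(b,b^*)\in\operatorname{gra}A$; it is $0$ if there is no such $\delta$. We make one exception. If the graph is finite, then the triples $(a,a^*,\varphi(a))$ with $(a,a^*)\in\operatorname{gra}A$ are called *data jets*, and for them the point $(b,b^*)=(a,a^*)$ is omitted in (7). For every other jet,

$$\delta(p)>0\iff g(x)<r<\langle x,x^*\rangle-h(x^*).\tag{8}$$

No data jet satisfies the right side of (8). Finally, put

$$\theta(p):=\frac{\delta(p)}{\Lambda+\|x\|+\|x^*\|}\in[0,1],\qquad H_\theta:=(\theta\|\cdot\|)\,\square\,q.$$

The Huber function $H_\theta$ equals $q$ on $B(0,\theta)$ and satisfies $0\le H_\theta\le\theta\|\cdot\|$.

**Lemma 2.7 (insertion)** *Let $p=(x,x^*,r)$ be a jet with $\theta:=\theta(p)>0$, and set*

$$f_p:=\max\{g,\;r+\langle\cdot-x,x^*\rangle+H_\theta(\cdot-x)\}.\tag{9}$$

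*Then $f_p$ is a $(\Lambda+\|x^*\|)$-Lipschitz antiderivative of $A$, and $\nabla u_{f_p}=x-x^*$ on $B(x+x^*,2\theta)$. Unless $p$ is a data jet, this ball misses $(\operatorname{gra}A)^+$.*

*Proof.* Let $e$ be the second function in the maximum. For each $(b,b^*)$ occurring in (7) and each $y\in B(x,\theta)$,

$$\begin{aligned}e(b)&\le\varphi(b)-\delta(p)+\theta\|b-x\|\le\varphi(b),\\ e(y)-\varphi(b)-\langle y-b,b^*\rangle&\ge\delta(p)-\theta\|x^*-b^*\|>0.\end{aligned}\tag{10}$$

For the omitted point of a data jet, we have $e(x)=\varphi(x)$ and $e\ge\varphi(x)+\langle\cdot-x,x^*\rangle$. Therefore $f_p\ge g$ with equality on $\operatorname{dom}A$, so $f_p$ is an antiderivative. The Lipschitz bound is clear.

Moreover, $f_p=e$ on $B(x,\theta)$, where $\nabla f_p(y)=x^*+y-x$. Fact 2.1(ii) gives the formula for $\nabla u_{f_p}$. If $(b,b^*)$ occurs in (7) and $b+b^*\in B(x+x^*,2\theta)$, then $b=\operatorname{Prox}f_p(b+b^*)\in B(x,\theta)$. The two lines of (10) then contradict each other at $y=b$. ∎

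The next result says that an insertion is possible wherever the graph is not forced.

**Theorem 2.8** *The following hold.*

(i) *$Z_A$ is the union of the sets $\operatorname{conv}S\times\operatorname{conv}S^*$, where $S\subseteq\operatorname{dom}A$ and $S^*\subseteq\operatorname{ran}A$ are nonempty finite sets with $D_\varphi=0$ on $S\times S^*$. Moreover, $Z_A=\operatorname{gra}A\cup\Sigma_A$.*

(ii) *For each $z\notin Z_A^+$, some jet with $x+x^*=z$ satisfies the right side of (8).*

(iii) *If $\operatorname{gra}A$ is finite, then the data jet of each point of $\operatorname{gra}A\setminus\Sigma_A$ has positive margin.*

*Proof.* Let $Z$ be the union in (i). Since $\partial f$ and $\partial f^*$ have convex values, Lemma 2.6 gives $Z\subseteq Z_A$.

Fix $z\in X$. Let $x$ minimize the continuous strongly convex function

$$\Theta(y):=g(y)+h(z-y)-\langle y,z-y\rangle,$$

and set $x^*:=z-x$. The optimality condition yields $b^*\in\partial g(x)$ and $a\in\partial h(x^*)$ with $b^*-x^*=a-x$. The slopes in (6) range over compact subsets of $W$. By the Ioffe–Tikhomirov theorem, we may therefore write $a=\sum_i\alpha_ia_i$ and $b^*=\sum_j\beta_jb_j^*$ as finite convex combinations, with positive weights, of active slopes. Then

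$$g(x)=\langle x,b^*\rangle-\sum_j\beta_j\varphi^*(b_j^*),\qquad h(x^*)=\langle a,x^*\rangle-\sum_i\alpha_i\varphi(a_i).$$

Consequently,

$$\begin{aligned}\Theta(x)&=-\langle a-x,b^*-x^*\rangle-\sum_{i,j}\alpha_i\beta_jD_\varphi(a_i,b_j^*)\\&=-\|a-x\|^2-\sum_{i,j}\alpha_i\beta_jD_\varphi(a_i,b_j^*).\end{aligned}\tag{11}$$

If $\Theta(x)=0$, then $(x,x^*)=(a,b^*)\in Z$. Hence $z\notin Z^+$ implies $\Theta(x)<0$, and the right side of (8) holds for a suitable $r$.

That condition persists for $(x+y,x^*-y,r)$ with $y\ne0$ small. Lemma 2.7 then gives two antiderivatives whose proximal mappings differ at $z$, so $z\notin Z_A^+$. Thus $Z_A^+=Z^+$, and injectivity gives $Z_A=Z$. This proves (ii) and the first part of (i).

Any set $\operatorname{conv}S\times\operatorname{conv}S^*\subseteq Z_A$ with more than one point lies in $\Sigma_A$. If it is a singleton $\{(a,b^*)\}$ outside $\operatorname{gra}A$, take $a^*\in Aa$. Then $\{a\}\times[a^*,b^*]$ is a nondegenerate segment in $Z_A$. This completes (i).

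(iii): For the data jet of $(a,a^*)$, the left sides in (7) are $D_\varphi(a,b^*)$ and $D_\varphi(b,a^*)$, where $(b,b^*)\ne(a,a^*)$. Suppose that the first vanishes. If $b^*\ne a^*$, then $\{a\}\times[a^*,b^*]\subseteq Z_A$. If $b^*=a^*$, then $b\ne a$ and $[a,b]\times\{a^*\}\subseteq Z_A$. In both cases $(a,a^*)\in\Sigma_A$. The second expression is treated symmetrically. ∎

## 3 Optimal curvature bounds

In this section, $A$ is any cyclically monotone operator with nonempty graph.

**Definition 3.1** For $0<\mu\le L<+\infty$, let $\Gamma_{\mu,L}$ be the set of $L$-smooth, $\mu$-strongly convex functions. The *condition numbers* of $f\in\Gamma$ and of $A$ are

$$\kappa(f):=\inf\{L/\mu\mid f\in\Gamma_{\mu,L}\},\qquad\kappa(A):=\inf\{\kappa(f)\mid f\text{ is an antiderivative of }A\},$$

where $\inf\varnothing=+\infty$. The first infimum is attained whenever it is finite.

We need a symmetric form of the reduction from $\Gamma_{\mu,L}$ to $\Gamma$ used in [18]. For $\mu<L$, set

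$$\lambda:=\sqrt{\mu L},\qquad k:=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}.$$

For $\hat f\in\Gamma$, let $T_{\mu,L}\hat f$ be the function $f$ such that $f(\cdot/\sqrt\lambda)$ has potential $ku_{\hat f}$. When $\lambda=1$, this is the smoothing of [13] up to a dilation. Define a linear bijection $M_{\mu,L}\colon(x,x^*)\mapsto(y,y^*)$ by

$$y+y^*=\sqrt\lambda\,x+x^*/\sqrt\lambda,\qquad k(y-y^*)=\sqrt\lambda\,x-x^*/\sqrt\lambda.\tag{12}$$

We apply it to operators through their graphs.

**Proposition 3.2** *Let $0<\mu<L$. Then $T_{\mu,L}$ is a bijection from $\Gamma$ onto $\Gamma_{\mu,L}$. For $f=T_{\mu,L}\hat f$, we have*

$$M_{\mu,L}(\operatorname{gra}\partial f)=\operatorname{gra}\partial\hat f,\qquad M_{\mu,L}(\operatorname{sing}f)\subseteq\operatorname{sing}\hat f,\qquad f^*=T_{1/L,1/\mu}\hat f^*.$$

*Furthermore, $M_{1/L,1/\mu}(A^{-1})=(M_{\mu,L}A)^{-1}$.*

*Proof.* Put $\tilde f:=f(\cdot/\sqrt\lambda)$ and $\beta:=\sqrt{L/\mu}$. Then $f\in\Gamma_{\mu,L}$ if and only if $\tilde f\in\Gamma_{1/\beta,\beta}$. Also, $\tilde f^*=f^*(\sqrt\lambda\,\cdot)$, and $\operatorname{gra}\partial\tilde f$ consists of the points $(\sqrt\lambda\,x,x^*/\sqrt\lambda)$ with $x^*\in\partial f(x)$. Replacing $(\mu,L)$ by $(1/L,1/\mu)$ inverts $\lambda$ and preserves $k$. All assertions now follow from Fact 2.1 and Proposition 2.4. ∎

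With each cycle in $\operatorname{gra}A$ we associate the sums

$$\begin{aligned}E&:=\sum_i\|a_{i+1}-a_i\|^2,& P&:=\sum_i\langle a_{i+1}-a_i,a_{i+1}^*-a_i^*\rangle,\\ E^*&:=\sum_i\|a_{i+1}^*-a_i^*\|^2,&\Omega&:=\sum_i\big(\langle a_{i+1},a_i^*\rangle-\langle a_i,a_{i+1}^*\rangle\big).\end{aligned}$$

The left side of (1) equals $(\Omega-P)/2$, and reversing the cycle changes the sign of $\Omega$. Cyclic monotonicity therefore means that $|\Omega|\le P$ for all cycles. The following criterion is [18, Theorem 4] with the function values eliminated.

**Proposition 3.3** *The operator $A$ has an antiderivative in $\Gamma_{\mu,L}$ if and only if every cycle satisfies*

$$E^*+\mu LE+(L-\mu)|\Omega|\le(L+\mu)P.\tag{13}$$

*Proof.* For $\mu=L$, both conditions say that $a^*-\mu a$ is constant on the graph. For $\mu<L$, the first says that $M_{\mu,L}A$ is cyclically monotone. In (12), $y$ and $y^*$ are fixed positive multiples of $Lx-x^*$ and $x^*-\mu x$. Passing to the points $(La_i-a_i^*,a_i^*-\mu a_i)$ replaces $\Omega$ by $(L-\mu)\Omega$ and $P$ by $(L+\mu)P-E^*-\mu LE$. ∎

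**Theorem 3.4** *Suppose that $\operatorname{gra}A$ has at least two points.*

(i) *If $\kappa(A)<+\infty$, then there is exactly one pair $(\mu_A,L_A)$ with $L_A/\mu_A=\kappa(A)$ such that $A$ has an antiderivative in $\Gamma_{\mu_A,L_A}$. Moreover, $(\mu_{A^{-1}},L_{A^{-1}})=(1/L_A,1/\mu_A)$.*

(ii) *If $A$ has an $L_0$-smooth antiderivative and a possibly different $\mu_0$-strongly convex antiderivative, then $\kappa(A)<+\infty$ and*

$$L_A+\mu_A\le2L_0,\qquad\frac1{\mu_A}+\frac1{L_A}\le\frac2{\mu_0}.\tag{14}$$

*Proof.* The substitution $s=1/(L+\mu)$, $t=\mu L/(L+\mu)$ maps the pairs $0<\mu\le L$ bijectively onto the pairs $s,t>0$ with $4st\le1$. Minimizing $L/\mu$ amounts to maximizing $st$. Consider the closed convex set

$$\mathcal K:=\{(s,t,\omega)\in[0,+\infty[^3\mid sE^*+tE+\omega|\Omega|\le P\text{ for all cycles}\}.$$

Call $(s,t)$ *feasible* if (13) holds for all cycles, that is, if $(s,t,\sqrt{1-4st})\in\mathcal K$. We claim that

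$$(s,t,\omega)\in\mathcal K,\quad st>0,\quad\omega^2+4st\ge1\quad\Longrightarrow\quad(s,t)\text{ is feasible}.\tag{15}$$

Indeed, a cycle through two distinct points gives $0<sE^*+tE\le P\le\sqrt{EE^*}$. Hence $E,E^*>0$ and $4st\le1$. Lowering $\omega$ to $\sqrt{1-4st}$ keeps the point in $\mathcal K$.

(i): The same two-point cycle bounds $s$ and $t$. Therefore $st$ attains its maximum over the feasible pairs. Two maximizers have the same value $\omega=\sqrt{1-4st}$. If they were distinct, their midpoint would have a strictly larger product, and it would be feasible by (15). This proves uniqueness. The formula for $A^{-1}$ follows by conjugation.

(ii): The set $\{(a,a^*-\mu_0a)\mid(a,a^*)\in\operatorname{gra}A\}$ is cyclically monotone, so $(0,\mu_0,1)\in\mathcal K$. Dually, $(1/L_0,0,1)\in\mathcal K$. Applying (15) to the midpoint of these two points shows that $\kappa(A)<+\infty$.

Now move from the optimal triple $(s,t,\omega)$ towards $(1/L_0,0,1)$. The third coordinate does not decrease. The product of the first two has initial derivative $t(1/L_0-2s)$, which cannot be positive by (15) and optimality. Hence $2s\ge1/L_0$. Moving towards $(0,\mu_0,1)$ likewise gives $2t\ge\mu_0$. These inequalities are (14). ∎

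**Example 3.5** Suppose that $\dim X\ge2$. Let $\operatorname{gra}A=\{(0,0),(e,e')\}$, where $e,e'$ are unit vectors with $c:=\langle e,e'\rangle\in\,]0,1[$. The set $\{(0,0),(e,e'-ce)\}$ is cyclically monotone, so $A$ has a $c$-strongly convex antiderivative. Dually, it has a $1/c$-smooth one. If $C\ge1$ and some antiderivative lies in $\Gamma_{c/C,C/c}$, then (13) gives $2\le C+c^2/C$. Letting $c\downarrow0$, we see that no method can guarantee a common factor smaller than $2$ in the two bounds.

## 4 Analytic smoothing

In this section, $d:=\dim X<+\infty$. Second derivatives of functions in $\mathcal U$ exist almost everywhere by Rademacher's theorem.

**Theorem 4.1** *Let $u\in\mathcal U$, and let $\sigma\colon X\to[0,1]$ be nonexpansive with $\|\nabla^2u\|\le1-\sigma$ almost everywhere. Set $O:=\{\sigma>0\}$, and let $F=\{z_1,\dots,z_N\}\subseteq X$, where $N\ge0$. Then the function $v$ defined by (16), (17) and (19) belongs to $\mathcal U$, and the following hold.*

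(i) *On $O$, the function $v$ is analytic and $\|\nabla^2v\|\le1-\sigma/4$.*

(ii) *$\nabla v=\nabla u$ on $F\cup(X\setminus O)$.*

(iii) *$|v-u|+\|\nabla v-\nabla u\|\le C\sup\sigma$, where $C$ depends only on $d$ and $N$.*

*Proof.* All constants $C$ below depend only on $d$ and $N$.

*Step 1: flattening near $F$.* Fix, once and for all, a $C^\infty$ function $\chi\colon\mathbb R\to[0,1]$ with $\chi=1$ on $]-\infty,0]$, $\chi=0$ on $[4,+\infty[$, and $|\chi'|,|\chi''|\le1$. For $z_i\in F\cap O$, let $\ell_i$ be the affine tangent function of $u$ at $z_i$, and put

$$\alpha_i:=\sigma(z_i)/9,\qquad r_i:=\tfrac13\min\Big\{\sigma(z_i),\min_{j\ne i}\|z_i-z_j\|\Big\}.$$

The balls $B(z_i,r_i)$ have disjoint closures contained in $O$. Set $\tilde u:=u$ outside them, and on $B(z_i,r_i)$ set

$$\tilde u:=\ell_i+\eta_i\,(u-\ell_i),\qquad\eta_i(z):=\chi\Big(\alpha_i\log\frac{r_i}{\|z-z_i\|}\Big),\quad\eta_i(z_i):=0.\tag{16}$$

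At distance $t>0$ from $z_i$, we have

$$|u-\ell_i|\le t^2/2,\qquad\|\nabla(u-\ell_i)\|\le t,\qquad\|\nabla\eta_i\|\le\alpha_i/t,\qquad\|\nabla^2\eta_i\|\le2\alpha_i/t^2.$$

Hence $\|\nabla^2\tilde u\|\le1-\sigma+3\alpha_i$ almost everywhere on the ball, where $\sigma\ge\frac23\sigma(z_i)=6\alpha_i$. Thus $\tilde u\in\mathcal U$ and $\|\nabla^2\tilde u\|\le1-\sigma/2$ almost everywhere. Also, $\tilde u=\ell_i$ near $z_i$, and (ii) and (iii) hold with $\tilde u$ in place of $v$.

*Step 2: the radius.* For $z\in O$, define

$$J(z):=\int_X\big(\sigma(w)^2+\|z-w\|^2\big)^{-(d+2)/2}dw,\qquad\rho(z):=\frac{c}{J(z)}\prod_{i=1}^N\big(1-e^{-\|z-z_i\|^2}\big),\tag{17}$$

and set $\rho:=0$ off $O$. The constant $c\in\,]0,1]$ is fixed in Step 3 and depends only on $d$ and $N$.

Since $\sigma$ is nonexpansive, $Q(z,w):=\sigma(w)^2+\|z-w\|^2$ lies between $\frac13$ and $3$ times $\sigma(z)^2+\|z-w\|^2$. Therefore $C^{-1}\sigma^{-2}\le J\le C\sigma^{-2}$. Extend $Q$ polynomially to complex $z'$. If $\|z'-z\|\le\sigma(z)/10$, then $|Q(z',w)-Q(z,w)|\le Q(z,w)/2$ for all $w$. Hence the integral extends holomorphically, and $J$ is analytic on $O$.

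Differentiation under the integral gives $\|\nabla^jJ\|\le C\sigma^{-j}J$ for $j=1,2$. So $\rho$ is analytic on $O$, is positive on $O\setminus F$, and satisfies

$$\rho\le Cc\,\sigma^2,\qquad\|\nabla\rho\|\le Cc\,\sigma,\qquad\|\nabla^2\rho\|\le Cc\quad\text{on }O.\tag{18}$$

*Step 3: smoothing.* Let $K(y):=c_d(1+\|y\|^2)^{-(d+3)/2}$ be normalized to have integral one. It has mean zero and a finite second moment. Set

$$U(z,t):=\int_X\tilde u(z+ty)K(y)\,dy,\qquad v(z):=U(z,\rho(z)).\tag{19}$$

For every affine function $\ell$ and every $t>0$,

$$U(z,t)=\ell(z)+c_d\,t^3\int_X\frac{(\tilde u-\ell)(w)}{(t^2+\|z-w\|^2)^{(d+3)/2}}\,dw.\tag{20}$$

As $\tilde u$ grows at most quadratically, the argument of Step 2 shows that $U$ is analytic for $t>0$.

If $z_i\in F\cap O$ and $\ell=\ell_i$, then the numerator in (20) vanishes near $z_i$. The right side is therefore analytic in a full neighbourhood of $(z_i,0)$, and it also represents $U$ at $t=0$. Consequently, $v$ is analytic on all of $O$, and $\nabla v(z_i)=\nabla\ell_i=\nabla u(z_i)$.

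For $t>0$, dominated convergence allows us to differentiate (19) twice under the integral. In particular,

$$|\partial_tU(z,t)|=\Big|\int\langle\nabla\tilde u(z+ty)-\nabla\tilde u(z),y\rangle K(y)\,dy\Big|\le Ct.$$

Let $z\in O\setminus F$, let $\|e\|=1$, and put $e_y:=e+\langle\nabla\rho(z),e\rangle y$. Then

$$\langle\nabla^2v(z)e,e\rangle=\int\langle\nabla^2\tilde u(z+\rho y)e_y,e_y\rangle K(y)\,dy+\partial_tU(z,\rho)\,\langle\nabla^2\rho(z)e,e\rangle,$$

where $\rho=\rho(z)$. Using $\sigma(z+\rho y)\ge\sigma(z)-\rho\|y\|$ and (18), we obtain

$$\|\nabla^2v\|\le1-\frac\sigma2+C\big(\rho+\|\nabla\rho\|+\|\nabla\rho\|^2+\rho\|\nabla^2\rho\|\big)\le1-\frac\sigma2+Cc\,\sigma.$$

Fix $c$ so that the last term is at most $\sigma/4$. The bound extends to $F\cap O$ by continuity, which proves (i).

*Step 4: gluing.* We have $v=\tilde u$ off $O$. On $O$,

$$|v-\tilde u|\le C\rho^2\le C\sigma^4,\qquad\|\nabla v-\nabla\tilde u\|\le C\rho\le C\sigma^2.$$

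Since $\sigma\le\operatorname{dist}(\cdot,X\setminus O)$, it follows that $v\in C^1(X)$ and that $\nabla v=\nabla\tilde u$ off $O$. This gives (ii) and (iii).

It remains to show that $\|\nabla v(z)-\nabla v(z')\|\le\|z-z'\|$. If $[z,z']\subseteq O$, this follows from (i). Otherwise, split the segment at its first and last points outside $O$. Use (i) on the two outer pieces, and use $\tilde u\in\mathcal U$ for the endpoints of the middle piece. ∎

## 5 Regular primal-dual symmetric methods

Suppose first that $X$ is finite-dimensional. Let $m$ be an intrinsic method, let $\tau\in\,]0,1]$, and let $A\in\mathcal A$. In the notation of Section 2, put

$$w_p:=\theta(p)u_{f_p}+(1-\theta(p))u_g,$$

with $w_p:=u_g$ when $\theta(p)=0$. Let $\gamma$ be the standard Gaussian measure on the space of jets.

If $\operatorname{gra}A$ is infinite, set $\pi:=\gamma$ and $F:=\varnothing$. If it has $N$ points, let $\pi$ be the average of the $N+1$ measures consisting of $\gamma$ and the unit masses at the data jets, and set $F:=(\operatorname{gra}A)^+$. Define

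$$u:=(1-\tau)u_{m_A}+\tau\int w_p\,d\pi(p),\qquad\sigma(z):=\tau\int\max\{0,\theta(p)-\|z-x-x^*\|\}\,d\pi(p),\tag{21}$$

where $p=(x,x^*,r)$. Let $v_A$ be the function that Theorem 4.1 produces from $(u,\sigma,F)$. Finally, define $\mathfrak n_A^\tau\in\Gamma$ by its potential

$$\tfrac12\big(v_A-v_{A^{-1}}\big).\tag{22}$$

**Theorem 5.1 (regular symmetrization)** *Suppose that $X$ is finite-dimensional. Then $\mathfrak n^\tau$ is a well-defined primal-dual symmetric intrinsic method, and the following hold for every $A\in\mathcal A$.*

(i) *$\Sigma_A\subseteq\operatorname{sing}\mathfrak n_A^\tau\subseteq\Sigma_A\cup\operatorname{gra}A$. If $\operatorname{gra}A$ is finite, then $\operatorname{sing}\mathfrak n_A^\tau=\Sigma_A$.*

(ii) *Both $\mathfrak n_A^\tau$ and its conjugate have full domain. For $\tau=1$, the difference $x-x^*$ is bounded on $\operatorname{gra}\partial\mathfrak n_A^1$.*

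(iii) *As $\tau\downarrow0$, the Moreau envelope $\mathfrak n_A^\tau\,\square\,q$ converges pointwise to that of $\mathcal P(m_A,m_{A^{-1}}^*)$.*

(iv) *The method $\mathfrak n^1$ is independent of $m$ and commutes with linear isometries between spaces of equal dimension. On graphs with a fixed finite number of points, $(\mathfrak n_A^1\,\square\,q)(z)$ depends continuously on these points for each $z$.*

*Proof.* Lemma 2.7 and Fact 2.1(ii) give

$$\|\nabla w_p(z)-z\|\le2(\Lambda+\|x^*\|).\tag{23}$$

A function $f\in\Gamma$ with Lipschitz constant $l$ satisfies $|u_f-q|\le2|f|+l^2$. Hence $p\mapsto w_p(z)$ grows at most polynomially, and it is continuous away from the data jets. The integral in (21) therefore exists and may be differentiated. It follows that $u\in\mathcal U$ and that $\nabla u(a+a^*)=a-a^*$ on $\operatorname{gra}A$.

By Lemma 2.7, $\|\nabla^2w_p(z)\|\le1-\max\{0,\theta(p)-\|z-x-x^*\|\}$ for almost every $z$. Read as a pair of inequalities between distributions, this bound can be integrated in $p$. Thus $\|\nabla^2u\|\le1-\sigma$ almost everywhere. The function $\sigma$ is nonexpansive with values in $[0,\tau]$, so Theorem 4.1 applies.

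If the graph is infinite, then $\sigma=0$ on $(\operatorname{gra}A)^+$ by Lemma 2.7. If it is finite, then $(\operatorname{gra}A)^+=F$. In both cases, Theorem 4.1(ii) shows that $v_A$ is the potential of an antiderivative of $A$. Since (22) has the form (4), the method $\mathfrak n^\tau$ is primal-dual symmetric.

(i): The right side of (8) is an open condition, and $\gamma$ has full support. By Theorem 2.8(ii), $\sigma>0$ off $Z_A^+$. If the graph is finite, Theorem 2.8(i) and (iii) improve this to $\sigma>0$ off $\Sigma_A^+$. The sets $Z_A^+$ and $\Sigma_A^+$ do not change when $A$ is inverted. So, off the relevant set, both $v_A$ and $v_{A^{-1}}$ are analytic with Hessians of norm less than one, and the same holds for (22). Proposition 2.4 and the injectivity of $(x,x^*)\mapsto x+x^*$ give the upper bounds for the singular set. The lower bound is (5).

(ii): By (23) and Theorem 4.1(iii), the difference $\nabla v_A-(1-\tau)\nabla u_{m_A}-\tau\,\mathrm{Id}$ is bounded. The terms $\tau\,\mathrm{Id}$ cancel in (22). Hence there is a constant $C_A$ such that

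$$\|x-x^*\|\le(1-\tau)\|x+x^*\|+C_A\quad\text{on }\operatorname{gra}\partial\mathfrak n_A^\tau.$$

This gives $\tau\|x^*\|\le2\|x\|+C_A$, and symmetrically. A maximal monotone operator that is bounded on bounded sets has full domain [4, Chapter 21], so (ii) follows.

(iii): Since $\sigma\le\tau$, Theorem 4.1(iii) gives $v_A\to u_{m_A}$ pointwise. Now compare (22) with (4), and use (3).

(iv): The first assertion is clear from the formulas. For the second, let a sequence of $N$-point graphs converge to an $N$-point graph. By [5, Corollary 3.11], the Rockafellar functions are maxima of finitely many affine functions whose coefficients depend continuously on the data. Hence $\varphi$ and $g$ converge, and so do $\theta(p)$ and $w_p(z)$, both for $\gamma$-almost every fixed jet and along the moving data jets. By dominated convergence, $u$ and $\sigma$ converge pointwise. Within $\mathcal U$, pointwise convergence implies locally uniform convergence of values and gradients, with a common quadratic bound.

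If the limit of $\sigma(z_i)$ is positive, then all ingredients of (16) converge. If it is zero, then the modification (16) has size at most $r_i^2/2\to0$. So $\tilde u$ converges. Similarly, $\rho(z)$ converges, by dominated convergence when the limit of $\sigma(z)$ is positive and by (18) otherwise. Dominated convergence in (19) finishes the proof. ∎

**Corollary 5.2** *On every Hilbert space, there is a primal-dual symmetric intrinsic method $\mathfrak n$ on $\mathcal A$ that has properties (i) and (ii) of $\mathfrak n^1$.*

*Proof.* We may assume that $X$ is infinite-dimensional. For each subspace $Y\supseteq W$ of dimension $\dim W+2$, let $u^Y$ be the potential of $\mathfrak n_A^1$ constructed in $Y$. By Theorem 5.1(iv), there is one continuous function $V\colon W\times\mathbb R\to\mathbb R$, even in its second variable, such that

$$u(w+w^\perp):=V(w,\|w^\perp\|)\qquad(w\in W,\ w^\perp\in W^\perp)$$

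restricts to $u^Y$ on every such $Y$.

Any two vectors lie in a common $Y$. Hence $q\pm u$ are convex, so $u\in\mathcal U$, and each directional derivative of $u$ can be computed in some $Y$. Thus $\nabla u$ is bounded, and $u$ is the potential of an antiderivative $\mathfrak n_A$ of $A$. Property (ii) follows as before. Inverting $A$ changes the sign of $u$, which gives the symmetry.

By Theorem 2.8(i), the sets $Z_A$ and $\Sigma_A$ are the same in $Y$ as in $X$. Suppose that $u^Y$ is analytic near $z=w+w^\perp\in Y$. Then $V$ is analytic near $(w,\|w^\perp\|)$. Being even in its second variable $t$, it is locally an analytic function of $(w,t^2)$. So $u$ is analytic near $z$. Every unit vector can be moved into $Y$ by an orthogonal map that fixes $z$ and each point of $W$. Therefore $\|\nabla^2u(z)\|=\|\nabla^2u^Y(z)\|$, and (i) follows from Proposition 2.4. ∎

We now combine this method with the optimal curvature bounds.

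**Theorem 5.3 (main result)** *Let $X$ be any Hilbert space and let $\varepsilon\in[0,1]$. There is a primal-dual symmetric intrinsic method $\mathfrak m$ such that, for every $A\in\mathcal A$, both $\mathfrak m_A$ and $\mathfrak m_A^*$ have full domain and the following hold.*

(i) $\kappa(\mathfrak m_A)\le\kappa(A)+\varepsilon$.

(ii) *If $\operatorname{gra}A$ has at least two points, and $A$ has an $L_0$-smooth antiderivative and a $\mu_0$-strongly convex antiderivative, then $\mathfrak m_A\in\Gamma_{\mu_0/2,\,2L_0}$.*

(iii) *If $\varepsilon>0$, then $\operatorname{sing}\mathfrak m_A\subseteq\Sigma_A\cup\operatorname{gra}A$. If in addition $\operatorname{gra}A$ is finite, then*

$$\operatorname{sing}\mathfrak m_A=\Sigma_A=\bigcap\{\operatorname{sing}f\mid f\text{ is an antiderivative of }A\}.$$

(iv) *If $\varepsilon=0$, then $\operatorname{sing}\mathfrak m_A\subseteq\operatorname{gra}\partial f$ for every antiderivative $f$ of $A$ with $\kappa(f)=\kappa(A)$.*

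*Proof.* Let $\mathfrak n$ be as in Corollary 5.2. If $\kappa(A)=+\infty$, set $\mathfrak m_A:=\mathfrak n_A$. Then (i) is trivial, (ii) is vacuous by Theorem 3.4(ii), and the other assertions follow from Corollary 5.2 and (5).

Suppose that $\kappa(A)<+\infty$. For a one-point graph, put $\mu_A:=L_A:=1$. Set

$$\beta:=\sqrt{1+\varepsilon\mu_A/L_A},\qquad\mu:=\mu_A/\beta,\qquad L:=\beta L_A.$$

By Theorem 3.4(i), the corresponding pair for $A^{-1}$ is $(1/L,1/\mu)$. If $\mu<L$, then $B:=M_{\mu,L}A$ belongs to $\mathcal A$, and we define

$$\mathfrak m_A:=T_{\mu,L}\,\mathfrak n_B.\tag{24}$$

Proposition 3.2 shows that $\mathfrak m_A\in\Gamma_{\mu,L}$ is an antiderivative of $A$ and that

$$\mathfrak m_{A^{-1}}=T_{1/L,1/\mu}\,\mathfrak n_{B^{-1}}=T_{1/L,1/\mu}\,\mathfrak n_B^*=\mathfrak m_A^*.$$

If $\mu=L$, then $c:=a^*-\mu a$ is constant on $\operatorname{gra}A$, and we set $\mathfrak m_A:=\mu q+\langle\cdot,c\rangle+\|c\|^2/(4\mu)$. Direct conjugation gives the symmetry, and the singular set is empty.

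In both cases $\mathfrak m_A\in\Gamma_{\mu,L}$, so both domains are full. Since $L/\mu=\kappa(A)+\varepsilon$, item (i) holds. Since $\beta\le1+\mu_A/L_A$, we have $L\le L_A+\mu_A$ and $1/\mu\le1/\mu_A+1/L_A$. Item (ii) follows from (14).

(iii): Take an antiderivative $f\in\Gamma_{\mu_A,L_A}$ of $A$. The pairs $(\mu_A,L_A)$ and $(\mu,L)$ have the same $\lambda$, and their values of $k$ satisfy $k_A<k$. Hence $T_{\mu,L}^{-1}f$ is an antiderivative of $B$ whose potential has a $(k_A/k)$-Lipschitz gradient. Along a segment as in Definition 2.5, that gradient would preserve distances. So $\Sigma_B=\varnothing$. By Corollary 5.2 and Proposition 3.2, $\operatorname{sing}\mathfrak m_A$ is contained in $\operatorname{gra}A$, and it is empty if the graph is finite. Now use (5).

(iv): We may assume that $\mu<L$. By Theorem 3.4(i), any such $f$ lies in $\Gamma_{\mu,L}$, so $T_{\mu,L}^{-1}f$ is an antiderivative of $B$. Therefore

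$$M_{\mu,L}(\operatorname{sing}\mathfrak m_A)\subseteq\operatorname{sing}\mathfrak n_B\subseteq Z_B\subseteq M_{\mu,L}(\operatorname{gra}\partial f).\qquad∎$$

In the next two corollaries, $\mathfrak m$ is the method of Theorem 5.3 with $\varepsilon>0$.

**Corollary 5.4** *Let $A\in\mathcal A$. Then $\mathfrak m_A$ is Gâteaux differentiable at every point at which some antiderivative of $A$ is. It is affine on a nondegenerate segment only if every antiderivative of $A$ is.*

*Proof.* The function $\mathfrak m_A$ is finite, hence continuous. If $\partial\mathfrak m_A(x)$ is not a singleton, then $\{x\}\times\partial\mathfrak m_A(x)\subseteq\operatorname{sing}\mathfrak m_A\subseteq Z_A$. If $\mathfrak m_A$ is affine on $[x,y]$ with $x\neq y$, and $x^*$ is a subgradient at the midpoint, then likewise $[x,y]\times\{x^*\}\subseteq Z_A$. ∎

**Corollary 5.5** *For $A\in\mathcal A$ with finite graph, the following are equivalent.*

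(i) *Inequality (1) is strict for every cycle of $n\ge2$ distinct points.*

(ii) $\kappa(A)<+\infty$.

(iii) $\Sigma_A=\varnothing$.

(iv) *Both $\mathfrak m_A$ and $\mathfrak m_A^*$ are analytic on $X$.*

*Proof.* (i)⇒(ii): The finitely many cycles in (i) satisfy $|\Omega|<P$, hence (13) with $\mu=1/L$ and $L$ large. Every cycle splits into such cycles and trivial ones, and the four sums are additive.

(ii)⇒(iii) and (iv)⇒(iii): In either case, some antiderivative is differentiable together with its conjugate.

(iii)⇒(iv): Apply Theorem 5.3(iii) to $A$ and to $A^{-1}$.

(iii)⇒(i): The left side of (1) equals $-\sum_iD_\varphi(a_{i+1},a_i^*)$, which is negative by Theorem 2.8(iii). ∎

The conditioning statements need no restriction on the graph.

**Corollary 5.6** *On every Hilbert space, there is a primal-dual symmetric intrinsic method, defined for all cyclically monotone operators with nonempty graph, that satisfies $\kappa(\mathfrak m_A)=\kappa(A)$ and Theorem 5.3(ii).*

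*Proof.* Set $m_A:=\sup_{a\in\operatorname{dom}A}(R_{A,a}-q(a))$. For $(b,b^*)\in\operatorname{gra}A$, we have $R_{A,a}(b)\le\langle b-a,b^*\rangle$, so $m_A(b)\le\langle b,b^*\rangle+q(b^*)$. A supremum of antiderivatives that is finite on $\operatorname{dom}A$ is again an antiderivative. Symmetrize $m$ by (2), and use the result in place of $\mathfrak n$ in the proof of Theorem 5.3(i) and (ii), with $\varepsilon=0$. ∎

**Remark 5.7** Theorem 5.3 is sharp in three respects.

(i) The factor $2$ cannot be lowered when $\dim X\ge2$, by Example 3.5.

(ii) Item (iii) cannot hold for $\varepsilon=0$. Let $\operatorname{gra}A=\{(-1,-1),(0,0),(1,2)\}$. Then $\kappa(A)=2$ and $\Sigma_A=\varnothing$. However, an antiderivative with condition number $2$ has second derivative $1$ on $]-1,0[$ and $2$ on $]0,1[$.

(iii) Item (iii) fails for unbounded graphs. Let $X=\mathbb R^2$ and $\operatorname{gra}A=\{0\}\times\mathbb Re_1$. Every antiderivative has its domain in $\mathbb Re_2$, so all points of its subdifferential graph are singular. Yet the indicator functions of $\{0\}$ and of $\mathbb Re_2$ show that $Z_A=\operatorname{gra}A$, which is not maximal monotone.

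We close with a comparison on the real line.

**Example 5.8** Let $X=\mathbb R$. The methods of [5, Examples 4.19 and 4.20] take the proximal average of two polyhedral functions. The potential of a polyhedral function has second derivative $\pm1$ on each of finitely many intervals. So the second derivative of (4) takes only the values $-1$, $0$ and $1$, and the values $\pm1$ produce a flat piece or a kink. These methods therefore return a differentiable and strictly convex function only if the data lie on a line of slope one.

Now take $\operatorname{gra}A=\{(a,e^a)\mid a\in\{0,\pm\frac12,\pm1\}\}$, as in [5, Example 4.28]. Both methods of [5] give an infinite condition number. On the other hand, $\mu_A$ and $L_A$ are the smallest and largest slopes between consecutive data points: these bounds are necessary, and piecewise linear interpolation of the derivative attains them. Hence $\kappa(A)=e^{3/2}$. For every $\varepsilon\in\,]0,1]$, Theorem 5.3 yields a primal-dual symmetric antiderivative that is analytic on $\mathbb R$, has an analytic conjugate, and has condition number at most $e^{3/2}+\varepsilon$.

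## References

[1] D. Azagra, E. Le Gruyer, and C. Mudarra, "Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces", *Journal of Functional Analysis*, vol. 274, pp. 3003–3032, 2018.

[2] D. Azagra and C. Mudarra, "Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$", *Proceedings of the London Mathematical Society*, vol. 114, pp. 133–158, 2017.

[3] S. Bartz and S. Reich, "Abstract convex optimal antiderivatives", *Annales de l'Institut Henri Poincaré C*, vol. 29, pp. 435–454, 2012.

[4] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces* (second edition), Springer, 2017.

[5] H. H. Bauschke, Y. Lucet, and X. Wang, "Primal-dual symmetric intrinsic methods for finding antiderivatives of cyclically monotone operators", *SIAM Journal on Control and Optimization*, vol. 46, pp. 2031–2051, 2007.

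[6] H. H. Bauschke and X. Wang, "The kernel average for two convex functions and its application to the extension and representation of monotone operators", *Transactions of the American Mathematical Society*, vol. 361, pp. 5947–5965, 2009.

[7] G. David, J. Feneuil, and S. Mayboroda, "Dahlberg's theorem in higher co-dimension", *Journal of Functional Analysis*, vol. 276, pp. 2731–2820, 2019.

[8] T. Deck and C. Mudarra, "Differentiable convex extensions with sharp Lipschitz constants", arXiv:2512.13324, 2025.

[9] E. del Barrio, J. A. Cuesta-Albertos, M. Hallin, and C. Matrán, "Center-outward distribution functions, quantiles, ranks, and signs in $\mathbb R^d$", arXiv:1806.01238, 2018.

[10] M. K. Drake, "Finiteness principles for smooth convex functions", arXiv:2402.16232, 2024.

[11] A. Fathi and A. Siconolfi, "Existence of $C^1$ critical subsolutions of the Hamilton–Jacobi equation", *Inventiones Mathematicae*, vol. 155, pp. 363–388, 2004.

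[12] M. Ghomi, "Strictly convex submanifolds and hypersurfaces of positive curvature", *Journal of Differential Geometry*, vol. 57, pp. 239–271, 2001.

[13] R. Goebel, "Self-dual smoothing of convex and saddle functions", *Journal of Convex Analysis*, vol. 15, pp. 179–190, 2008.

[14] F. Guéritaud and F. Kassel, "Maximally stretched laminations on geometrically finite hyperbolic manifolds", *Geometry & Topology*, vol. 21, pp. 693–840, 2017.

[15] D. Lambert, J.-P. Crouzeix, V. H. Nguyen, and J.-J. Strodiot, "Finite convex integration", *Journal of Convex Analysis*, vol. 11, pp. 131–146, 2004.

[16] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien", *Bulletin de la Société Mathématique de France*, vol. 93, pp. 273–299, 1965.

[17] R. T. Rockafellar, "On the maximal monotonicity of subdifferential mappings", *Pacific Journal of Mathematics*, vol. 33, pp. 209–216, 1970.

[18] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods", *Mathematical Programming*, vol. 161, pp. 307–345, 2017.
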